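# Sorting Units: A Short Proof of the Sharp Bounds for Intermediate Outcome Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often treat the effect of a treatment on a mediator as evidence about a causal mechanism. Blackwell, Ma, and Opacic (2024) measured the strength of this evidence with sharp bounds on the indirect effect under a monotonic mediator response, which they obtained by linear programming. In this paper, we prove their bounds directly. Validity follows from two inclusions of events, and sharpness from arranging the observed cells on a line. The construction attains every permitted pair of indirect effects at once. The same argument gives the bounds without monotonicity and corrects the lower bound under a nonnegative average effect of the mediator.

## 1 Introduction

Many experimental studies argue for a mechanism by showing that treatment moves a proposed mediator. Blackwell, Ma, and Opacic (2024), hereafter BMO, call this an *intermediate outcome test*. They show that randomization alone does not let such a test confirm or reject an indirect effect. Their main result, Proposition 1, describes what changes if treatment never lowers the mediator. The indirect effect then lies in an explicit interval, which shrinks to zero with the average effect on the mediator.

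Why do the bounds take this form? BMO's derivation does not say. It sets up a linear program over sixteen response types for each reference treatment and appeals to standard solution methods, so a reader who wants to verify the result must solve that program symbolically.

In this paper, we replace the program with one observation. A unit can have an indirect effect only if treatment changes its mediator, and the sign of that effect is then fixed by the unit's outcome in the reference arm. Counting such units gives the bounds. Sorting the population so that the relevant groups overlap as much as possible attains them. The proof uses no optimization, conditional means, or mixing of distributions, and empty cells need no separate treatment.

We make two contributions. First, we prove BMO's Proposition 1 in a slightly stronger form, with a single population attaining any permitted pair of indirect effects. Second, we use the same argument to derive the bounds under an assumed sign for the mediator's average effect, under a cap on defiers, and under randomization alone. Two expressions printed in BMO need correction, though the corrections do not affect their conclusion that zero can never be excluded.

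Our argument draws on a large literature on partial identification. Sjölander (2009) and Imai, Tingley, and Yamamoto (2013) bounded natural effects with the linear programming method of Balke and Pearl (1997). Recent treatments also work through response types (Breum et al. 2025; Honavar, Zhang, and Liu 2026). Liang and Wu (2025) use linear programming to allow for noncompliance, and their bounds under mediator monotonicity reduce to BMO's when compliance is perfect.

The closest work in spirit is the trimming approach to principal strata (Horowitz and Manski 1995; Zhang and Rubin 2003; Lee 2009), which Flores and Flores-Lagunes (2010) and Kwon and Roth (2024) apply to mediation. One can reach BMO's endpoints that way: write the indirect effect as the complier share times a difference of complier means, trim an observed mixture to bound one mean, and leave the other free. That route needs the mixture weights, the trimming bound, and then a joint distribution that fits both arms. We keep its idea of giving the extreme outcomes to the compliers and dispense with the intermediate quantities. Our other ingredients are also classical: nested events attain the intersection bound of Fréchet (1935), unobserved outcomes may be filled in freely (Manski 1990), and a monotone response can be generated by a threshold (Vytlacil 2002). What we add is the short assembly of these ideas. No proof below relies on an outside result.

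Section 2 sets out the notation. Section 3 proves the main result and states the extensions. Section 4 works through an example, and Section 5 concludes. The appendices prove the extensions.

## 2 Indirect Effects: Notation and Assumptions

The treatment $A_i$, mediator $M_i$, and outcome $Y_i$ are binary, and $0<\mathbb P(A_i=1)<1$. Unit $i$ has potential mediators $M_i(a)$ and potential outcomes $Y_i(a,m)$. We write $Y_i(a)=Y_i(a,M_i(a))$, and we observe $A_i$, $M_i=M_i(A_i)$, and $Y_i=Y_i(A_i)$. The individual indirect effect and the average natural indirect effect (ANIE) are

$$
\delta_i(a)=Y_i(a,M_i(1))-Y_i(a,M_i(0)),\qquad \delta(a)=\mathbb E[\delta_i(a)].
$$

The data are summarized by

$$
p_{ym\cdot a}=\mathbb P(Y_i=y,M_i=m\mid A_i=a),\qquad q_a=p_{01\cdot a}+p_{11\cdot a},\qquad \alpha=q_1-q_0 .
$$

We use the same two assumptions as BMO and, like them, suppress covariates.

**Assumption 1 (Randomization).** $\{Y_i(a,m),M_i(a')\}\perp\!\!\!\perp A_i$ for all $a,a',m$.

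**Assumption 2 (Monotonic mediator response, MMR).** $M_i(1)\ge M_i(0)$ with probability one.

Say that a unit lies in *cell $(y,m)$ of arm $a$* if $(Y_i(a),M_i(a))=(y,m)$. Under Assumption 1, this event has probability $p_{ym\cdot a}$. Hence $\alpha=\mathbb E[M_i(1)-M_i(0)]$ is the average treatment effect on the mediator (ATM).

We call bounds *sharp* if every value between them arises in some population that satisfies the assumptions and reproduces the observed distribution.

## 3 Bounding the Indirect Effect

### 3.1 Which units have an indirect effect?

Units with $(M_i(0),M_i(1))$ equal to $(0,1)$, $(1,0)$, $(1,1)$, and $(0,0)$ are compliers, defiers, always takers, and never takers, respectively. We call compliers and defiers *switchers*.

The effect $\delta_i(a)$ is nonzero exactly when the unit is a switcher and $Y_i(a,0)\ne Y_i(a,1)$. Moreover, $Y_i(1)$ is the first term of $\delta_i(1)$, and $Y_i(0)$ is the second term of $\delta_i(0)$. Because outcomes are binary,

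$$
\text{if }\delta_i(a)\ne0,\text{ then}\quad
\delta_i(a)=\begin{cases}+1&\text{when }Y_i(a)=a,\\ -1&\text{when }Y_i(a)=1-a.\end{cases}
\tag{1}
$$

### 3.2 Sharp bounds under monotonicity

We can now prove the main result, which contains Proposition 1 of BMO.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$
\begin{aligned}
\max\{-\alpha,-p_{10\cdot0}\}&\le\delta(0)\le\min\{\alpha,p_{00\cdot0}\},\\
\max\{-\alpha,-p_{01\cdot1}\}&\le\delta(1)\le\min\{\alpha,p_{11\cdot1}\}.
\end{aligned}
$$

*These bounds are jointly sharp. For any observed distribution with $\alpha\ge0$ and any $d_0,d_1$ in the respective intervals, some population satisfies both assumptions, reproduces that distribution, and has $\delta(0)=d_0$ and $\delta(1)=d_1$.*

*Proof. Validity.* Under MMR the switchers are the compliers, who have probability $\alpha$ and satisfy $M_i(a)=a$. By (1), a unit with $\delta_i(a)=1$ is a complier in cell $(a,a)$ of arm $a$, and a unit with $\delta_i(a)=-1$ is a complier in cell $(1-a,a)$. Therefore

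$$
-\min\{\alpha,p_{1-a,a\cdot a}\}\le-\mathbb P(\delta_i(a)=-1)\le\delta(a)\le\mathbb P(\delta_i(a)=1)\le\min\{\alpha,p_{aa\cdot a}\}.
$$

*Sharpness.* Let $y_a=a$ if $d_a\ge0$ and $y_a=1-a$ otherwise, so that $|d_a|\le\min\{\alpha,p_{y_aa\cdot a}\}$. Draw $A_i$ from its observed distribution and, independently, $U_i$ uniformly from $[0,1)$. For each arm $a$, cut $[0,1)$ into four consecutive half-open intervals labeled

$$
(1-y_a,\,1),\qquad (y_a,\,1),\qquad (y_a,\,0),\qquad (1-y_a,\,0),
$$

where the interval labeled $(y,m)$ has length $p_{ym\cdot a}$. Let $(Y_i(a),M_i(a))$ be the label at $U_i$. This reproduces the data. Since $M_i(a)=1$ exactly when $U_i<q_a$, MMR holds and the compliers occupy $[q_0,q_1)$.

Cell $(y_0,0)$ of arm 0 begins at $q_0$, and cell $(y_1,1)$ of arm 1 ends at $q_1$. By the bound on $|d_a|$, each of the intervals

$$
F_0=[\,q_0,\;q_0+|d_0|\,),\qquad F_1=[\,q_1-|d_1|,\;q_1\,)
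$$

therefore consists of compliers in cell $(y_a,a)$ of its arm $a$. Set $Y_i(a,m)=Y_i(a)$ for both $m$, except that $Y_i(a,1-a)=1-y_a$ on $F_a$. The exception respects $Y_i(a,M_i(a))=Y_i(a)$, because $M_i(a)=a$ on $F_a$. All potential variables are functions of $U_i$, so Assumption 1 holds. By (1), $\delta_i(a)$ equals the sign of $d_a$ on $F_a$ and is zero elsewhere. Thus $\delta(a)=d_a$. ∎

Each bound is the smaller of two counts: the units whose mediator responds, and the units whose outcome permits an effect of the given sign. A zero ATM forces a zero ANIE because the first group is empty. A positive ATM cannot exclude a zero ANIE because $F_a$ may be taken empty.

Covariates require no new argument. Suppose randomization holds given $\mathbf X_i$, with both arms possible at each covariate value. Applying the proof at each value shows that the averages of the conditional endpoints are sharp. To attain a given ANIE, take $d_a(x)$ to be a fixed fraction of the conditional upper or lower endpoint.

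### 3.3 What if the mediator has a nonnegative average effect?

BMO also consider a researcher who knows the sign of the mediator's average effect on the outcome. Appendix A handles this case by resetting two unobserved outcomes in the population above.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and $\mathbb E[Y_i(1,1)-Y_i(1,0)]\ge0$. Then the sharp bounds are*

$$
-\min\{\alpha,\;p_{01\cdot1},\;p_{00\cdot1}+p_{11\cdot1},\;p_{00\cdot1}+q_0\}\le\delta(1)\le\min\{\alpha,p_{11\cdot1}\}.
$$

This interval always contains zero, as BMO conclude. The upper bound in their Proposition 2 equals ours, since its two additional entries are at least $p_{11\cdot1}$. Their lower bound is printed as

$$
\max\{-\alpha,\;\;p_{10\cdot1}-p_{10\cdot0}-p_{00\cdot0},\;\;-p_{11\cdot1}-p_{00\cdot1}-p_{10\cdot0},\;\;-p_{01\cdot1}\}.
$$

The second entry is at most $-\alpha$ and the third is at most $-p_{00\cdot1}-p_{11\cdot1}$, so Proposition 2 shows that this bound is valid.

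It is not always sharp, however. Take $p_{00\cdot0}=p_{10\cdot0}=p_{01\cdot1}=p_{11\cdot1}=1/2$. The printed bound is $-1/2$. But every unit is a complier, so $\delta(1)=\mathbb E[Y_i(1,1)-Y_i(1,0)]\ge0$.

### 3.4 What if there are defiers?

Without MMR, we count compliers and defiers separately. Appendix B proves the following result.

**Proposition 3.** *Suppose that Assumption 1 holds and the share of defiers is at most $\gamma$, where $\gamma\ge\max\{0,-\alpha\}$. Let $g=\min\{\gamma,q_0,1-q_1\}$ and*

$$
B_a(y)=\min\{\alpha+g,\;p_{ya\cdot a}\}+\min\{g,\;p_{y,1-a\cdot a}\}.
$$

*Then $-B_a(1-a)\le\delta(a)\le B_a(a)$ for $a=0,1$, and these bounds are jointly sharp.*

The condition on $\gamma$ says only that the cap is compatible with the data. Setting $\gamma=1$ leaves randomization as the sole assumption and gives

$$
B_a(y)=\min\{p_{y0\cdot a}+p_{y1\cdot a},\;\;q_{1-a}+p_{y1\cdot a},\;\;1-q_{1-a}+p_{y0\cdot a}\}.
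\tag{2}
$$

These are the known randomization bounds (Sjölander 2009; Imai, Tingley, and Yamamoto 2013). They always contain zero. If the four cells of arm $a$ have positive probability, they also contain both signs, whatever the ATM. Under randomization alone, then, a nonzero ATM does not establish an indirect effect and a zero ATM does not exclude one.

## 4 A Numerical Illustration

Suppose the probabilities $(p_{11\cdot a},p_{01\cdot a},p_{00\cdot a},p_{10\cdot a})$ are $(0.10,0.20,0.45,0.25)$ under control and $(0.40,0.20,0.30,0.10)$ under treatment. Then $\alpha=0.3$, and Proposition 1 gives $\delta(0)\in[-0.25,0.30]$ and $\delta(1)\in[-0.20,0.30]$. Table 1 shows the population that the proof builds for the pair $(0.30,-0.20)$.

| $U_i$ | Cell in arm 0 | Cell in arm 1 | Stratum | $\delta_i(0)$ | $\delta_i(1)$ |
|---|---|---|---|---|---|
| $[0,0.10)$ | $(1,1)$ | $(1,1)$ | always taker | 0 | 0 |
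| $[0.10,0.30)$ | $(0,1)$ | $(1,1)$ | always taker | 0 | 0 |
| $[0.30,0.40)$ | $(0,0)$ | $(1,1)$ | complier | $+1$ | 0 |
| $[0.40,0.60)$ | $(0,0)$ | $(0,1)$ | complier | $+1$ | $-1$ |
| $[0.60,0.75)$ | $(0,0)$ | $(0,0)$ | never taker | 0 | 0 |
| $[0.75,0.90)$ | $(1,0)$ | $(0,0)$ | never taker | 0 | 0 |
| $[0.90,1)$ | $(1,0)$ | $(1,0)$ | never taker | 0 | 0 |

*Table 1: A population attaining the upper bound for $\delta(0)$ and the lower bound for $\delta(1)$.*

The upper bound for $\delta(0)$ binds because the compliers run out. The lower bound for $\delta(1)$ binds because cell $(0,1)$ of the treated arm runs out.

## 5 Conclusion

The sharp bounds for intermediate outcome tests count the switchers who can have a given outcome. The data fix the sizes of the cells, but they do not reveal where the switchers sit within a cell or how those units would respond to the other value of the mediator. Choosing these two features gives every value within the bounds. We have not treated BMO's supplementary result that also imposes monotonicity on the outcome, a setting studied by Sjölander (2009). It would be useful to learn how far the same sorting argument extends to mediators with more than two values.

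## Appendix A: Bounds under a Nonnegative Mediator Effect

*Proof of Proposition 2.* Let $D_i=Y_i(1,1)-Y_i(1,0)$ and $K=p_{00\cdot1}+\min\{q_0,p_{11\cdot1}\}$. The claim is that the added assumption changes the interval for $\delta(1)$ in Proposition 1 only by requiring $\delta(1)\ge-K$. Under MMR, $\delta_i(1)$ equals $D_i$ for compliers and zero otherwise, so

$$
\mathbb E[D_i]=\delta(1)+\mathbb E\big[D_i\,\mathbf 1\{i\text{ is not a complier}\}\big].
\tag{3}
$$

*Validity.* A never taker with $D_i=1$ lies in cell $(0,0)$ of arm 1. An always taker with $D_i=1$ lies in cell $(1,1)$, and always takers have probability $q_0$. The last term of (3) is therefore at most $K$, and $\mathbb E[D_i]\ge0$ gives $\delta(1)\ge-K$.

*Sharpness.* Given $d_1$ in the stated interval, take the population from Proposition 1 with $d_0=0$. Reset $Y_i(1,1)=1$ for never takers and $Y_i(1,0)=0$ for always takers. This changes neither the data nor $\delta_i(1)$. Now $D_i=1-Y_i(1)$ for never takers and $D_i=Y_i(1)$ for always takers. Both are nonnegative, so (3) gives $\mathbb E[D_i]\ge0$ when $d_1\ge0$.

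When $d_1<0$, cell $(1,1)$ of arm 1 is the interval $[0,p_{11\cdot1})$ and the always takers occupy $[0,q_0)$. The always takers thus contribute $\min\{q_0,p_{11\cdot1}\}$ to (3), and the never takers contribute $p_{00\cdot1}$. Hence $\mathbb E[D_i]=d_1+K\ge0$. ∎

## Appendix B: Bounds with Defiers

*Proof of Proposition 3. Validity.* Defiers have $M_i(0)=1$ and $M_i(1)=0$, so their share is at most $g$. The share of compliers exceeds it by $\alpha$ and is therefore at most $\alpha+g$. Compliers have $M_i(a)=a$ and defiers have $M_i(a)=1-a$, so switchers with $Y_i(a)=y$ have probability at most $B_a(y)$. By (1), $\mathbb P(\delta_i(a)=1)\le B_a(a)$ and $\mathbb P(\delta_i(a)=-1)\le B_a(1-a)$, which gives the bounds.

*Sharpness.* Given targets $d_0,d_1$, define $y_a$, $A_i$, and $U_i$ as in Proposition 1. Divide $[0,1)$ into intervals of compliers, defiers, always takers, and never takers, with lengths

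$$
\alpha+g,\qquad g,\qquad q_0-g,\qquad 1-q_1-g.
$$

These are nonnegative, since each of $\gamma$, $q_0$, and $1-q_1$ is at least $\max\{0,-\alpha\}$. They sum to one and give $\mathbb P(M_i(a)=1)=q_a$.

Each set $\{M_i(a)=m\}$ consists of one stratum of switchers and one other stratum. Assign $Y_i(a)=y_a$ to a part of this set of length $p_{y_am\cdot a}$, using up the switchers first, and assign $1-y_a$ to the rest. This reproduces the data, and the switchers with $Y_i(a)=y_a$ have total length $B_a(y_a)\ge|d_a|$.

Let $F_a$ be a subset of these switchers of length $|d_a|$. Set $Y_i(a,m)=Y_i(a)$ for both $m$, except that $Y_i(a,1-M_i(a))=1-y_a$ on $F_a$. Assumption 1 holds as before, and (1) gives $\delta(a)=d_a$. ∎

To compare with the printed formulas, substitute for $g$ and drop the entries that exceed a cell probability:

$$
\begin{aligned}
B_1(y)&=\min\{\alpha+\gamma,\,1-q_0,\,p_{y1\cdot1}\}+\min\{\gamma,\,q_0,\,p_{y0\cdot1}\},\\
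B_0(y)&=\min\{\alpha+\gamma,\,q_1,\,p_{y0\cdot0}\}+\min\{\gamma,\,1-q_1,\,p_{y1\cdot0}\}.
\end{aligned}
$$

When $\gamma=1$, the entries containing $\gamma$ are redundant. Each line is then the minimum of four sums, one of which equals 1, and the other three give (2).

For general $\gamma$, $B_1(y)$ is the minimum of nine sums. Three of them, $q_1+\gamma$, $1-q_0+\gamma$, and $1$, are redundant. The other six match BMO's bounds under limited defiers, with one exception. Their upper bound has the entry $\alpha+1-p_{11\cdot1}=1-q_0+p_{01\cdot1}$, which should read $1-q_0+p_{10\cdot1}$.
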